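# Lossless Restart Sampling for Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model is trained to have a small weighted score-matching loss, but the distribution it generates need not inherit that loss. We show that a randomized form of the Restart sampler of Xu et al. closes this gap. For every weight that is nonincreasing in the noise level, the true scores of its output have weighted loss at most that of the network. This holds for every data distribution in every dimension, with no mixing assumption. It implies that Restart has the smallest worst-case error, in every metric, among all samplers that are exact on exact scores. Three lower bounds complete the result. When the weight drops by a factor $K$, every ODE or SDE sampler, however its stochasticity is scheduled, is worse than Restart by a factor $\Omega(K^{1/4})$ on some bounded statistic. Restart uses about $K$ backward passes, and any algorithm with a comparable guarantee needs $\widetilde\Omega(K)$ network evaluations. When the weight instead rises by a factor $M$, it is NP-hard to improve the trivial amplification of the loss from $M$ to $M^{1-\delta}$.

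## 1 Introduction

Diffusion models generate data by integrating a differential equation whose drift is a learned score [2, 3]. Finer steps remove the discretization error, but the error of the network remains. How much of it reaches the output depends on the sampler.

Standard ODE and SDE samplers descend through the noise levels once. Xu et al. [1] proposed *Restart*, which repeatedly adds a large amount of noise and descends again. It outperformed both families in their experiments, even at large numbers of function evaluations (NFE). They attributed this to the contraction of accumulated error. Their analysis assumes bounded iterates and uniformly accurate scores, restricts the number of iterations, and compares only upper bounds. They left open how to choose the Restart intervals and the number of iterations. It also remained unclear whether going back up in noise achieves anything that a well-tuned SDE cannot.

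We answer both questions by measuring the output with the same loss as the network. Call a sampler *lossless* if the true scores of its output always fit the data at least as well as the network does. A network's predictions at different noise levels need not come from any one distribution, so a lossless sampler has to reconcile them. Restart does this exactly when its intervals are drawn from the derivative of the loss weight and its number of iterations is geometric.

For the constant weight, losslessness is the likelihood bound for the reverse SDE [4]. For weights that increase with the noise, Kingma and Gao [5] relate the loss to the sampler's intermediate laws, which differ from noised versions of its output. Giapitzakis et al. [6] show that the reverse SDE is nearly minimax under a Poincaré inequality when errors are small and equally bounded across levels. They also study an inefficient projection onto consistent scores. Chen et al. [7] determine the dimension dependence of the NFE. Correcting errors with a Markov chain is delicate, since Langevin dynamics can fail under arbitrarily small $L^2$ score error [8].

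The closest precedent for our upper bound is due to Takabatake and Akaho [9]. They prove that the stationary law of a finite pseudo-Gibbs sampler has full conditionals at least as accurate, on average, as the tables that drive it. We apply this principle to nested noise levels and add regeneration, so that no mixing is needed. Noising and denoising chains also appear in [10, 11], and averaging iterates to bound Fisher information appears in [12].

Our contributions are as follows. **(1)** Every ODE and SDE sampler is polynomially suboptimal, even with infinite NFE (Sec 3). **(2)** Randomized Restart is lossless, and hence exactly optimal, for every nonincreasing weight (Sec 4). **(3)** Its linear cost in $K$ is necessary up to logarithms, and the monotonicity assumption cannot be dropped unless $\mathsf{NP}=\mathsf{RP}$ (Sec 5).

## 2 Background on Weighted Losses and Samplers

For a law $q$ on $\mathbb R^d$, write $q_t=q*\mathcal N(0,tI)$ for $t\in[0,T]$. The target is $p=p_0$. If sampling stops at a positive noise level, $p$ is the data law at that level. Throughout, $Z$ is a fresh standard Gaussian, and $c,C$ are universal positive constants unless subscripted.

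A *model* $m=(\pi,s)$ consists of a prior $\pi$ and a network $s(x,t)$. The sampler with stochasticity $\eta(t)\ge0$ starts from $Y_T\sim\pi$ and solves, with $t$ decreasing,
$$dY_t=-\tfrac{1+\eta(t)}2\,s(Y_t,t)\,dt+\sqrt{\eta(t)}\,d\bar W_t. \tag{1}$$
The ODE is $\eta=0$ and the reverse SDE is $\eta=1$. Other schedules give the continuous-time limits of predictor–corrector methods [2] and of the stochastic sampler of [3].

We assume only that $s$ is Borel and locally bounded on $\mathbb R^d\times(0,T]$, and that the reverse SDE does not explode and has a limit at $t=0$. Let $B_u$ be its kernel from level $u$ to level $0$. The *exact model* of $q$ is $m_q=(q_T,\nabla\log q_t)$. It meets these conditions, since its reverse SDE is a mixture of Brownian bridges.

For a weight $w>0$, define the cumulative error and the weighted loss by
$$\mathcal E(u)=\frac12\int_0^u\mathbb E_{p_t}\|s(\cdot,t)-\nabla\log p_t\|^2dt,\qquad L_w(p;m)=w(T)\,\mathrm{KL}(p_T\|\pi)+\int_0^Tw\,d\mathcal E.$$
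As a function of $s$, this is the excess denoising score-matching loss. The loss of a *distribution* is that of its exact model:
$$D_w(p\|q)=L_w(p;m_q).$$
A sampler with output law $q$ is **lossless** for $w$ if $D_w(p\|q)\le L_w(p;m)$ for all $p$ and $m$.

We also use the *local error*
$$\Delta_u=\frac12\int_0^u\mathbb E_{p_t}\|\nabla\log q_t-\nabla\log p_t\|^2dt.$$
When $\mathrm{KL}(p\|q)$ is finite, $\Delta_u=\mathrm{KL}(p\|q)-\mathrm{KL}(p_u\|q_u)$ by Lemma 1. It is the part of the error that noise of variance $u$ would erase.

After scaling and a change on a countable set, every bounded nonincreasing weight has the form
$$w(t)=1+\Lambda((t,T]),\qquad K:=\Lambda((0,T]), \tag{2}$$
for a finite measure $\Lambda$. In this case
$$D_w(p\|q)=\mathrm{KL}(p\|q)+\int\Delta_u\,\Lambda(du). \tag{3}$$
The basic example is $w_K=1+K\mathbf 1_{[0,1)}$ with $T\ge2$. It corresponds to a single Restart interval, scaled to have length one.

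## 3 Explaining the limits of SDE and ODE samplers

To be lossless for $w_K$, a sampler must suppress the local effect of errors made above level 1 by a factor of about $K$. It must also avoid amplifying errors made below level 1. Can a choice of $\eta$ do both?

**Theorem 1 (Informal).** *For every $K\ge1$ and every schedule $\eta$, there are a Gaussian mixture $p$ and a bounded statistic with the following property. Over models with $L_{w_K}\le\varepsilon^2$ and $\varepsilon$ small, the worst-case error of (1) on this statistic is at least $cK^{1/4}$ times that of a lossless sampler. In particular, (1) amplifies the loss by at least $c\sqrt K$.*

The formal statement and proof are in Appendix A.1. There are two regimes. If $\eta\le\sqrt K$ throughout $[0,1]$, a wide Gaussian retains the error inherited from higher levels. If $\eta>\sqrt K$ on some subinterval, we construct a statistic that is decided there, and the enlarged drift magnifies the network's error on it. The networks in both cases are Lipschitz and uniformly accurate.

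## 4 Lossless sampling with Restart

### 4.1 Method

Given a weight (2), the sampler proceeds as follows.

1. **Main backward process.** Draw $y\sim\pi$ and $x\sim B_T(y,\cdot)$.
2. With probability $1/(K+1)$, return $x$.
3. **Restart forward process.** Draw $u\sim\Lambda/K$ and set $y=x+\sqrt u\,Z$.
4. **Restart backward process.** Draw $x\sim B_u(y,\cdot)$ and go to step 2.

The expected number of Restart iterations is $K$, and the expected number of passes through level $t$ is $w(t)$. Unlike [1], we randomize the schedule and use the reverse SDE for each pass. Corollary 3 treats ODE passes.

### 4.2 Analysis

**Theorem 2.** *For every weight (2) and every model $m$, the output law $q$ of Restart satisfies*
$$D_w(p\|q)\le L_w(p;m)\qquad\text{for every law }p.$$

*Proof sketch.* Geometric stopping makes $q$ an exact fixed point:
$$(K+1)\,q=\pi B_T+\int q_uB_u\,\Lambda(du). \tag{4}$$
Apply the convex function $\mathrm{KL}(p\|\cdot)$. A pass from level $u$ contributes at most $\mathrm{KL}(p_u\|q_u)+\mathcal E(u)$. Moving the first term to the left leaves (3) on the left and $L_w$ on the right. ∎

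Appendix A.1 gives the full proof and a discretized version with polynomial NFE.

Call a sampler *faithful* if it returns the law $q$ whenever it is given $m_q$. We place no other restriction on it, computational or otherwise.

**Corollary 1 (Exact optimality).** *Fix a weight (2), a law $p$, a number $\varepsilon\ge0$, and any error criterion $\ell(p,q)$. Every faithful sampler $\mathcal S$ satisfies*
$$\sup_{L_w(p;m)\le\varepsilon^2}\ell\big(p,\mathrm{Restart}(m)\big)=\sup_{D_w(p\|q)\le\varepsilon^2}\ell(p,q)\le\sup_{L_w(p;m)\le\varepsilon^2}\ell\big(p,\mathcal S(m)\big).$$

*Proof.* If $D_w(p\|q)\le\varepsilon^2$, then $m_q$ is an admissible model, and every faithful sampler returns $q$ on it. Restart is faithful. By Theorem 2, it returns no law outside this set on an admissible model. ∎

Restart does not need to know $p$, $\varepsilon$ or $\ell$. The same sampler is therefore optimal for total variation, Wasserstein distances, FID and each individual statistic.

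For a single interval, put $\mathcal E_{\rm in}=\mathcal E(1)$ and $\mathcal E_{\rm out}=\mathrm{KL}(p_T\|\pi)+\mathcal E(T)-\mathcal E(1)$. Let
$$\gamma=\inf_f\frac{\mathbb E\operatorname{Var}(f(X)\mid X+Z)}{\operatorname{Var}f(X)},\qquad X\sim p.$$
If $p$ has Poincaré constant $C_P$, then $\gamma\ge1/(1+C_P)$ by Lemma 2.

**Corollary 2 (Contraction).** *Restart with weight $w_K$ satisfies*
$$\Delta_1\le\underbrace{\frac{\mathcal E_{\rm out}}{K+1}}_{\text{contracted error}}+\underbrace{\mathcal E_{\rm in}}_{\text{additional error}},\qquad \mathrm{TV}(p,q)\le2\sqrt{\Delta_1/\gamma}+\tfrac32\big((K+1)\mathcal E_{\rm in}+\mathcal E_{\rm out}\big).$$

*Proof.* Here $L_{w_K}=(K+1)\mathcal E_{\rm in}+\mathcal E_{\rm out}$. By (3), $D_{w_K}$ is at least both $(K+1)\Delta_1$ and $\mathrm{KL}(p\|q)$. Apply Theorem 2 and Lemma 2(b). ∎

The first bound needs no assumption on $p$, and its additional error does not grow with $K$. A similar bound holds for deterministic passes.

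**Corollary 3 (ODE passes).** *For $u\in\{1,T\}$, replace $B_u$ by a map $\hat\Phi_u$, such as a learned ODE solver. Suppose $\mathbb E_{p_u}\|\hat\Phi_u-\Phi_u\|^2\le\delta_u^2$ for some map $\Phi_u$ pushing $p_u$ to $p$. Then for every $r\in(0,1)$, Restart with weight $w_K$ satisfies*
$$\frac12\int_r^1\mathbb E_{p_t}\|\nabla\log q_t-\nabla\log p_t\|^2dt\le\frac{\mathrm{KL}(p_T\|\pi)+\delta_T^2/(2r)}{K+1}+\frac{\delta_1^2}{2r}.$$

The proof is in Appendix A.1.

### 4.3 Practical considerations

**Choosing the intervals.** Given $w$, the optimal rule is to draw Restart levels from $-dw$. The weight expresses where the network is believed to be accurate. It need not be the training weight.

**Choosing the number of iterations.** Suppose $\mathcal E_{\rm out}\ge\mathcal E_{\rm in}>0$. The choice $K+1=\mathcal E_{\rm out}/\mathcal E_{\rm in}$ gives $\Delta_1\le2\mathcal E_{\rm in}$ and $\mathrm{KL}(p\|q)\le2\mathcal E_{\rm out}$. A larger $K$ improves the first bound by at most a factor of two and worsens the second. This is consistent with the intermediate optimum observed in [1].

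**Many scales at once.** Let $\bar{\mathcal E}\ge\mathcal E$ be positive, continuous and nondecreasing, with $\bar{\mathcal E}(T)\ge\mathcal E(T)+\mathrm{KL}(p_T\|\pi)$. Take $w=\bar{\mathcal E}(T)/\bar{\mathcal E}$. Then $w(t)\Delta_t\le D_w\le\bar{\mathcal E}(T)+\int\bar{\mathcal E}\,d\Lambda$, so
$$\Delta_t\le\bar{\mathcal E}(t)\big(1+\log(K+1)\big)\quad\text{for all }t.$$
Up to a logarithm, the local error below each level is bounded by the error budget below that level alone.

## 5 Lower bounds for arbitrary algorithms

### 5.1 The number of evaluations

One might hope that momentum, or access to many particles, could reduce the cost from $K$ to $\sqrt K$. It cannot.

**Theorem 3 (Informal).** *Already in dimension four, any algorithm that amplifies $L_{w_K}$ by at most a constant needs $\widetilde\Omega(K)$ network evaluations.*

We join two large modes by a light bridge at a hidden location. The high-noise scores give the wrong mode weights, and only an evaluation near the bridge reveals the correct ones. Hidden-location arguments were used for Fisher information lower bounds in [13].

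### 5.2 Increasing weights

Restart uses accurate low-noise scores to repair errors made at high noise. For the opposite task, let $w^M$ equal $1$ on $[0,1)$ and $M$ on $[1,T]$. The plain reverse SDE gives
$$D_{w^M}\le M\,\mathrm{KL}(p\|q)\le M\,L_{w^M}.$$

**Theorem 4 (Informal).** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time sampler improves this factor to $M^{1-\delta}$ for any fixed $\delta>0$.*

We encode solutions of an NP-complete problem in a distribution whose low-order moments can be computed without knowing a solution. These moments determine the high-noise scores very accurately. Yet any distribution that fits those scores reveals a solution. The encoding follows the idea of private circuits [14] and locally simulatable proofs [15].

## 6 Conclusion and future direction

For every nonincreasing weight, randomized Restart turns a network into a distribution whose loss is no larger. This makes it exactly optimal among faithful samplers. No stochasticity schedule for a single descent achieves the same, and the extension to increasing weights is NP-hard.

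These are worst-case statements over networks with a given loss, and they do not predict the FID of a particular network. Common training weights increase over part of the noise range, where Theorem 2 does not apply. Theorem 4 uses a sharp rise and data with very fine structure, so gradually increasing weights may still be tractable. We also do not know whether the exponent $1/4$ in Theorem 1 is sharp.

# Appendix

## A Proofs of Main Theoretical Results

### A.1 Main results

**Theorem 5 (Formal version of Theorem 1).** *Let $K\ge1$, and let $\eta\ge0$ be bounded and piecewise continuous. There are a Gaussian mixture $p$, a statistic $\varphi$ with $|\varphi|\le1$ and $\mathbb E_p\varphi=0$, and a number $\kappa>0$ such that, for all sufficiently small $\varepsilon$:*

*(i) every $q$ with $D_{w_K}(p\|q)\le\varepsilon^2$ has $|\mathbb E_q\varphi|\le C\kappa\varepsilon$;*

*(ii) for some model with $L_{w_K}(p;m)=\varepsilon^2$, the output of (1) has $\mathbb E\varphi(Y_0)\ge cK^{1/4}\kappa\varepsilon$.*

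*The dimension is one if $\eta\le\sqrt K$ a.e. on $[0,1]$. Otherwise it is at most $(2K)^{C/(b-a)}$, where $[a,b]\subset(0,1)$ is an interval on which $\eta>\sqrt K$.*

*Proof.* In (i) we have $\Delta_1\le\varepsilon^2/(K+1)$ and $\mathrm{KL}(p\|q)\le\varepsilon^2$, by (3).

**Case 1: $\eta\le\sqrt K$ a.e. on $[0,1]$.** Take $\lambda=\sqrt K$, $p=\mathcal N(0,\lambda)$, $\varphi=\operatorname{sign}$ and $\kappa=K^{-1/4}$. Since $C_P=\lambda$, parts (b) and (c) of Lemma 2 give (i).

Let $\mu=\varepsilon\sqrt{2(\lambda+1)}$. Use the prior and scores of $\mathcal N(\mu,\lambda)$ above level 1, and the true scores of $p$ below it. By Lemma 1(b), the loss is
$$\mathrm{KL}\big(p_1\|\mathcal N(\mu,\lambda+1)\big)=\varepsilon^2.$$
The sampler reaches level 1 with law $\mathcal N(\mu,\lambda+1)$. The remaining dynamics are linear, so the output is $\mathcal N(\mu',\lambda)$ with
$$\mu'=\mu\exp\Big(-\int_0^1\frac{1+\eta}{2(\lambda+t)}dt\Big)\ge\mu/e.$$
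Hence $\mathbb E\varphi(Y_0)\ge c\varepsilon$, which is (ii).

**Case 2: $\eta>\sqrt K$ on $[a,b]$.** We first study one coordinate. Let $\nu=\frac12\mathcal N(R,1)+\frac12\mathcal N(-R,1)$. Norms and inner products at level $t$ are in $L^2(\nu_t)$. The posterior mean of the component sign is $f_t(x)=\tanh(Rx/(1+t))$. With $\varrho=R/\sqrt{1+t}$,
$$v(t):=1-\|f_t\|^2=e^{-\varrho^2/2}\,\mathbb E\operatorname{sech}(\varrho Z). \tag{5}$$
Thus $v$ is increasing and $v(b)/v(a)\ge e^{R^2(b-a)/8}$. Choose $R$ so that the right side equals $10^6K^2$, and set $n=\lceil100K/v(b)\rceil$. Then
$$nv(a)\le10^{-3}/K,\qquad nv(b)\ge100K,\qquad n\le(2K)^{C/(b-a)}.$$

Take $p=\nu^{\otimes n}$, $\varphi(x)=\prod_if_0(x_i)$ and $\kappa=K^{-1/2}$. In Lemma 2(a) we have $\rho^2=(1-v(1))^n\le e^{-100K}$. This proves (i).

For (ii), let $g_t(x)=\mathbb E[f_0(Y_0)\mid Y_t=x]$ under (1) with the exact score of $\nu$. The drift has bounded spatial derivatives and the noise is additive. So $g_t$ is odd, has bounded derivatives, and solves
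$$\partial_tg=\tfrac12(\log\nu_t)'g'+\tfrac\eta2\big(g''+(\log\nu_t)'g'\big).$$
The function $f_t$ solves the same equation with $\eta=1$. Put $u(t)=1-\|g_t\|^2$. Using $\partial_t\nu_t=\frac12\nu_t''$ and integrating by parts,
$$\dot u=\eta\|g_t'\|^2,\qquad \dot v=\|f_t'\|^2,\qquad \frac d{dt}\langle g_t,f_t\rangle=-\frac{1+\eta}2\langle g_t',f_t'\rangle.$$
Define $S(t)=\int_0^t\frac{(1+\eta)^2}4\|g_r'\|^2dr$. Since $g_0=f_0$, Cauchy–Schwarz gives
$$\frac{u(t)+v(t)}2\le1-\langle g_t,f_t\rangle\le v(0)+\sqrt{S(t)v(t)}. \tag{6}$$

Let $\varphi_t(x)=\prod_ig_t(x_i)$ and $\zeta_t=\frac{1+\eta}2\nabla\varphi_t$. We claim that
$$\Sigma:=\int_0^b\mathbb E_{p_t}\|\zeta_t\|^2dt=\int_0^bn(1-u)^{n-1}\,dS\ \ge\ \frac{\sqrt K}{32}.$$
Suppose not. If $t\le b$ and $nu(t)\le\frac12$, then $(1-u)^{n-1}\ge\frac12$ on $[0,t]$. Hence $nS(t)\le2\Sigma\le K$, and (6) gives
$$\tfrac12\big(nu(t)+nv(t)\big)\le10^{-3}+\sqrt{K\,nv(t)}.$$
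For $t\le a$ the right side is below $1/8$, which rules out $nu(t)=\frac14$. As $nu(0)<\frac14$, we get $nu(a)<\frac14$. At $t=b$ the inequality contradicts $nv(b)\ge100K$, so $nu(b)>\frac12$.

Thus $nu$ crosses $[\frac14,\frac12]$ within $[a,b]$. There $dS=\frac{(1+\eta)^2}{4\eta}du\ge\frac{\sqrt K}4du$. The crossing contributes at least $\frac12\cdot\frac14\cdot\frac{\sqrt K}4$ to $\Sigma$, a contradiction. This proves the claim.

Finally, take $\pi=p_T$ and $s=\nabla\log p_t+\theta\zeta_t\mathbf 1_{t\le b}$, where $(K+1)\theta^2\Sigma/2=\varepsilon^2$. The loss is $\varepsilon^2$, and $Y_b\sim p_b$. Itô's formula for $\varphi_t(Y_t)$ gives
$$\mathbb E\varphi(Y_0)=\theta\int_0^b\mathbb E\|\zeta_t(Y_t)\|^2dt=\theta\Sigma\,(1+o(1))\qquad(\varepsilon\to0).$$
The last step uses Grönwall's inequality and the fact that $\zeta_t$ is bounded and Lipschitz. Since $\theta\Sigma=\varepsilon\sqrt{2\Sigma/(K+1)}\ge c\varepsilon K^{-1/4}$, (ii) follows.

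In both cases, applying (i) with $c'K^{1/4}\varepsilon$ in place of $\varepsilon$, for a small constant $c'$, shows that the output in (ii) has $D_{w_K}\ge c'^2\sqrt K\,\varepsilon^2$. ∎

**Theorem 6 (General version of Theorem 2).** *Run Restart for a weight (2) with any kernels $B_u$ such that, for all laws $\nu$,*
$$\mathrm{KL}(p\|\nu B_u)\le\mathrm{KL}(p_u\|\nu)+e(u). \tag{7}$$
*Then*
$$D_w(p\|q)\le\mathrm{KL}(p_T\|\pi)+e(T)+\int e\,d\Lambda.$$
*For reverse SDE passes, the right side can be taken to be $L_w(p;m)$. If $p$ is a convolution with $\mathcal N(0,\sigma^2I)$, the Euler passes of Lemma 1(c) with step $h$ give*
$$D_w(p\|q)\le L_w(p;m)+\frac{(K+1)hd}{2\sigma^2},$$
*with expected NFE at most $(K+1)(T/h+1)$.*

*Proof.* Assume the bound is finite. Let $P$ be the kernel of one Restart iteration. Then
$$q=\frac1{K+1}\sum_{j\ge0}\Big(\frac K{K+1}\Big)^j\pi B_TP^j,$$
which implies (4). Also $q\ge\pi B_T/(K+1)$, so $\mathrm{KL}(p\|q)<\infty$ by (7). Convexity, (4) and (7) give
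$$(K+1)\,\mathrm{KL}(p\|q)\le\mathrm{KL}(p_T\|\pi)+e(T)+\int\big[\mathrm{KL}(p_u\|q_u)+e(u)\big]\Lambda(du).$$
Subtract the finite quantity $\int\mathrm{KL}(p_u\|q_u)\Lambda(du)$. By Lemma 1(b), the left side becomes (3).

Fubini's theorem gives $\mathcal E(T)+\int\mathcal E\,d\Lambda=\int w\,d\mathcal E$. The two special cases now follow from Lemma 1(a) and (c). ∎

*Proof of Corollary 3.* Let $B'_u(y,\cdot)=\mathcal N(\hat\Phi_u(y),rI)$. The kernel $\mathcal N(\Phi_u(y),rI)$ maps $p_u$ to $p_r$. The chain rule and data processing therefore give
$$\mathrm{KL}(p_r\|\nu B_u')\le\mathrm{KL}(p_u\|\nu)+\delta_u^2/(2r).$$
Convolving (4) with $\mathcal N(0,rI)$ gives $(K+1)q_r=\pi B_T'+Kq_1B_1'$. As above, $\mathrm{KL}(p_r\|q_r)$ is finite whenever the claimed bound is, and
$$(K+1)\mathrm{KL}(p_r\|q_r)-K\,\mathrm{KL}(p_1\|q_1)\le\mathrm{KL}(p_T\|\pi)+\frac{\delta_T^2+K\delta_1^2}{2r}.$$
By Lemma 1(b), the left side is at least $K+1$ times the quantity to be bounded. ∎

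**Theorem 7 (Formal version of Theorem 3).** *Fix $A\ge1$ and $\varepsilon=1/(30A)$, and let $K$ be sufficiently large. Consider a randomized algorithm on $\mathbb R^4$ that knows $K$, $\varepsilon$ and $\pi$, and evaluates $s$ at adaptively chosen points and levels. Suppose it guarantees $D_{w_K}(p\|q)\le A\varepsilon^2$ whenever $L_{w_K}(p;m)\le\varepsilon^2$. Then on some exact model its expected NFE is at least $c_AK/\log^{5/2}K$.*

*Proof.* Write $x=(x',x_4)$. Set $R=6\sqrt{\log K}$, $\ell^3=\alpha K/R^2$ and $\beta=\ell^{-3}$, where $\alpha>0$ is a small constant depending on $A$. Choose a set $\mathcal Z$ in the ball of radius $\ell$ in $\mathbb R^3$, with pairwise distances greater than $2R$ and $|\mathcal Z|\ge c(\ell/R)^3$. Define
$$G_\pm=\mathcal N(0,\ell^2I_3)\otimes\mathcal N(\pm R,1),\qquad G_z=\mathcal N(z,I_3)\otimes\mathcal N(0,R^2),\qquad \bar p=\tfrac12(G_++G_-).$$
For $z\in\mathcal Z$ and $\delta=\pm\varepsilon/2$, let
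$$p=p^{z,\delta}=(1-\beta)\Big(\tfrac{1+\delta}2G_++\tfrac{1-\delta}2G_-\Big)+\beta G_z.$$
The model $m^{z,\delta}$ agrees with $m_{\bar p}$ except on the tube $\{t\le1,\ \|x'-z\|\le R\}$, where it returns $\nabla\log p_t$.

*The loss is at most $\varepsilon^2$.* By Lemma 1(b), data processing and convexity, the prior and the levels above 1 contribute
$$\mathrm{KL}(p_1\|\bar p_1)\le\delta^2+C\beta(R^2+\log\ell)=\varepsilon^2/4+o(1).$$
For $t\le1$, let $J\in\{+,-,z\}$ be the component label of $X_t\sim p_t$. Then $\nabla\log p_t(X_t)=\mathbb E[\nabla\log G_{J,t}(X_t)\mid X_t]$. By Jensen's inequality, the squared score error is at most
$$\mathbb E\Big[\|\nabla\log G_{J,t}(X_t)-\nabla\log\bar p_t(X_t)\|^2\,\mathbf 1_{\|X_t'-z\|>R}\Big].$$
Given $J=\pm$, this is at most $R^2v(t)\le R^2e^{-R^2/4}$, by (5). Given $J=z$, the event has probability at most $Ce^{-R^2/8}$ and the difference has fourth moment at most $CR^4$. So these levels contribute at most $CKR^2e^{-R^2/16}=o(1)$.

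*The Poincaré constant is at most $C\alpha K$.* Compare both $G_\pm$ and $G_z$ with $\mathcal N(z,I_3)\otimes\mathcal N(\pm R,1)$, using Lemma 3 in dimensions three and one respectively. This gives
$$|\mathbb E_{G_\pm}f-\mathbb E_{G_z}f|^2\le C\ell^3\,\mathbb E_{G_\pm}\|\nabla f\|^2+CR^2\,\mathbb E_{G_z}\|\nabla f\|^2\le C\ell^3R^2\,\mathbb E_p\|\nabla f\|^2.$$
Each component has Poincaré constant at most $\max(\ell^2,R^2)$. The law of total variance gives $C_P\le C\ell^3R^2=C\alpha K$.

*Every tube must be searched.* By Lemma 2, the output $q^{z,\delta}$ satisfies
$$\mathrm{TV}(p^{z,\delta},q^{z,\delta})\le2\varepsilon\sqrt{\frac{A(1+C\alpha K)}{K+1}}+\frac32A\varepsilon^2\le\frac\varepsilon{10}$$
for small $\alpha$ and large $K$. The two targets with the same $z$ are at distance at least $2\varepsilon/5$. Their outputs are therefore at distance at least $\varepsilon/5$.

Run the algorithm with the same randomness on these two models and on $m_{\bar p}$. The three runs agree until the tube is queried. So the run on $m_{\bar p}$ queries each tube with probability at least $\varepsilon/5$. The tubes are disjoint, so its expected NFE is at least $\varepsilon|\mathcal Z|/5\ge c_AK/\log^{5/2}K$. ∎

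**Theorem 8 (Formal version of Theorem 4).** *Fix $\delta>0$ and take $T=M$. Suppose a randomized algorithm receives $M$, $\varepsilon\ge1$, a Gaussian prior, and a network given by an arithmetic circuit with comparisons. Suppose it runs in time polynomial in $M$, $\varepsilon$ and the input length, and guarantees*
$$M\,\mathrm{KL}(p_1\|q_1)\le M^{1-\delta}\varepsilon^2\quad\text{whenever}\quad L_{w^M}(p;m)\le\varepsilon^2. \tag{8}$$
*Then $\mathsf{NP}=\mathsf{RP}$.*

By Lemma 1(b), the left side of (8) is at most $D_{w^M}(p\|q)$. So (8) is weaker than amplification by $M^{1-\delta}$. It also makes sense for outputs of finite precision.

*Proof.* Fix an integer $k\ge2$ with $(k+1)\delta\ge13$. Solvability of quadratic equations over $\mathbb F_2$ is NP-complete [18]. Apply Lemma 4 to an instance, padded so that $d$ is large. Set
$$a=d^{-(k+2)},\qquad\sigma=a/d,\qquad M=a^{-(2k+2)},\qquad\tau=\sigma^2+t.$$
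Suppose the instance is solvable. Let $\xi$ be the random vector of Lemma 4, and let $p$ be the law of $a\xi+\sigma Z$. With $\Psi(\theta)=\log\mathbb Ee^{\theta\cdot\xi}$,
$$\nabla\log p_t(x)=-\frac x\tau+\frac a\tau\nabla\Psi\Big(\frac{ax}\tau\Big).$$

*The model.* Take $\pi=\mathcal N(0,(\sigma^2+T)I)$. For $t<1$, replace $\nabla\Psi$ by zero. For $t\ge1$, replace it by its Taylor polynomial of degree $k-1$ at the origin, with each coordinate clipped to $[-1,1]$. The coefficients are determined by cumulants of order at most $k$, which are polynomials in the moments supplied by Lemma 4. So the model can be built in polynomial time without knowing a solution.

*Its loss.* The prior contributes at most $Ma^2d/(2T)\le d$. Since $\|\nabla\Psi\|^2\le d$, the levels below 1 contribute at most $a^2d/(2\sigma^2)=d^3/2$.

Under any exponential tilt, the joint cumulant of $\xi_i$ and $k$ copies of $\theta\cdot\xi$ has absolute value at most $C_k\|\theta\|_1^k$. This bounds each coordinate of the Taylor remainder, and clipping only reduces the error. For $t\ge1$ we have $\mathbb E_{p_t}\|X\|_1^{2k}\le C_kd^{2k}\tau^k$. Hence
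$$\mathbb E_{p_t}\|s-\nabla\log p_t\|^2\le C_kd^{2k+1}a^{2k+2}\tau^{-k-2}.$$
Multiplying by $M$ and integrating gives $L_{w^M}\le\varepsilon^2:=C_kd^{2k+1}$. By (8) and Pinsker's inequality,
$$\mathrm{TV}(p_1,q_1)\le C_ka^{13}d^{k+1/2}. \tag{9}$$

*Recovering a solution.* Let $\chi_j$ be the multilinear extension of the indicator that check $j$ fails. Define
$$V_i(x)=\frac{\sin x_i}{\sin a},\qquad Q(x)=\sum_i\big(V_i(x)^2-1\big)^2+\sum_j\chi_j(V(x))^2.$$
We have $|V_i-\operatorname{sign}V_i|\le|V_i^2-1|$, and each $\chi_j$ involves at most six coordinates. So there is a universal $c_0>0$ such that $Q(x)\le c_0$ forces $\operatorname{sign}V(x)$ to pass every check.

Under $p$ we have $|V_i-\xi_i|\le2|Z_i|/d$. Each of the at most $2d$ squares vanishes at $V=\xi$, so $\mathbb E_pQ\le C/d$.

The function $Q$ is a trigonometric polynomial with frequencies $\|\omega\|\le12$. Its coefficients have absolute sum at most $Cda^{-12}$. Gaussian convolution multiplies characteristic functions by $e^{-\|\omega\|^2/2}$, so
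$$|\mathbb E_qe^{i\omega\cdot X}-\mathbb E_pe^{i\omega\cdot X}|\le2e^{\|\omega\|^2/2}\,\mathrm{TV}(p_1,q_1).$$
Together with (9), this gives
$$\mathbb E_qQ\le C/d+C_k\,a\,d^{k+3/2}\le C_kd^{-1/2}.$$
By Markov's inequality, the rounded output passes every check with probability at least $1/2$. Polynomial precision suffices for the rounding, because $|V_i|$ is close to one when $Q\le c_0$.

On an arbitrary instance, build the model, run the algorithm for its time bound, and accept if the rounded output passes every check. An unsolvable instance is never accepted. This is an $\mathsf{RP}$ algorithm. ∎

### A.2 Entropy and discretization bounds

The next lemma collects standard facts [4, 16, 17] in the generality we need.

**Lemma 1.** *(a) Reverse SDE passes satisfy (7) with $e=\mathcal E$.*

*(b) For all laws $p,q$ and $0\le a<b$, as an identity in $[0,\infty]$,*
$$\mathrm{KL}(p_a\|q_a)=\mathrm{KL}(p_b\|q_b)+\frac12\int_a^b\mathbb E_{p_t}\|\nabla\log(p_t/q_t)\|^2dt.$$

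*(c) Define an Euler pass as follows. Draw $\omega$ uniformly from $(0,1)$. Visit level $u$, then the points of $h(\omega+\mathbb Z)\cap(0,u)$ in decreasing order, then $0$. Move from $t$ to $t'$ by*
$$y\leftarrow y+(t-t')s(y,t)+\sqrt{t-t'}\,Z,$$
*omitting the drift on the first step. If $p$ is a convolution with $\mathcal N(0,\sigma^2I)$, this pass satisfies (7) with $e=\mathcal E+hd/(2\sigma^2)$.*

*Proof.* (a) The time reversal of Brownian motion started from $p$ solves the reverse SDE with the true score. Stop this process and the learned one on reaching level $1/n$ or leaving the ball of radius $n$. Both drifts are bounded until then. By Girsanov's theorem, the KL divergence of the stopped path laws is at most $\mathrm{KL}(p_u\|\nu)+\mathcal E(u)$. The stopped $\sigma$-fields increase to the full $\sigma$-field of continuous paths, so the bound passes to the limit. Apply data processing at level 0.

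(b) Part (a), applied on $[a,b]$ to $m_q$, gives "$\le$". For the converse, assume the left side is finite and let $X$ be Brownian motion started from $q$. In reverse time, $N_t=(p_t/q_t)(X_t)$ is a positive continuous martingale on $(a,b]$, closed by $(dp_a/dq_a)(X_a)$. Its quadratic variation has rate $N_t^2\|\nabla\log(p_t/q_t)(X_t)\|^2$. For a localizing stopping level $\tau$, Itô's formula and Jensen's inequality give
$$\mathrm{KL}(p_b\|q_b)+\frac12\mathbb E\int_\tau^bN_t\|\nabla\log(p_t/q_t)(X_t)\|^2dt=\mathbb E[N_\tau\log N_\tau]\le\mathrm{KL}(p_a\|q_a).$$
Let $\tau\downarrow a$ and use monotone convergence.

(c) Now let $X$ start from $p$, and put $J_t=\mathbb E\|\nabla\log p_t(X_t)\|^2\le d/\sigma^2$. For $r<t$ we have $\mathbb E[\nabla\log p_r(X_r)\mid X_t]=\nabla\log p_t(X_t)$. So $J$ is nonincreasing, and the Girsanov cost of a step is
$$\frac12\int_{t'}^t\mathbb E\|\nabla\log p_r(X_r)-s(X_t,t)\|^2dr\le\frac h2(J_{t'}-J_t)+\frac h2\mathbb E_{p_t}\|\nabla\log p_t-s\|^2.$$
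On the first step, the last term is replaced by $hJ_u/2$. The terms involving $J$ sum to $hJ_0/2$. The remaining sum has mean $\mathcal E(u)$ over $\omega$. Convexity of $\mathrm{KL}(p\|\cdot)$ completes the proof. ∎

### A.3 From local error to total variation

**Lemma 2.** *Let $\mathsf k=\mathrm{KL}(p\|q)<\infty$, $X\sim p$ and $Y=X+Z$.*

*(a) If $|\varphi|\le1$, $\mathbb E_p\varphi=0$ and $\rho^2=\mathbb E\big[\mathbb E[\varphi(X)\mid Y]^2\big]$, then $|\mathbb E_q\varphi|\le2\sqrt{2\Delta_1}+2\rho\sqrt{\mathsf k}+5\mathsf k$.*

*(b) $\mathrm{TV}(p,q)\le2\sqrt{\Delta_1/\gamma}+\frac32\mathsf k$.*

*(c) If $\operatorname{Var}_pf\le C_P\,\mathbb E_p\|\nabla f\|^2$ for all smooth $f$, then $\gamma\ge1/(1+C_P)$.*

*Proof.* By Lemma 1(b) and the chain rule,
$$\Delta_1=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid Y)\,\|\,q(\cdot\mid Y)\big).$$
We also use $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\|\nu)$.

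(a) Let $\varphi_p(y)$ and $\varphi_q(y)$ be the posterior means of $\varphi$ under the two priors. Put $H=\sqrt{q_1}-\sqrt{p_1}$, so that $\int H^2\le\mathsf k$. Pinsker's and Jensen's inequalities give $\mathbb E_{p_1}|\varphi_q-\varphi_p|\le\sqrt{2\Delta_1}$. Since $q_1\le2p_1+2H^2$,
$$\mathbb E_{q_1}|\varphi_q-\varphi_p|\le2\sqrt{2\Delta_1}+4\mathsf k.$$
Since $q_1-p_1=2\sqrt{p_1}H+H^2$, we have $|\mathbb E_{q_1}\varphi_p|\le2\rho\sqrt{\mathsf k}+\mathsf k$. Add the two bounds and use $\mathbb E_q\varphi=\mathbb E_{q_1}\varphi_q$.

(b) Let $\psi^2$ be the density with respect to $p$ of the absolutely continuous part of $q$. Put $r=\sqrt{q_1/p_1}$ and $g=\min(\psi,2)$. The posterior density ratio is $\psi(x)^2/r(y)^2$, so
$$\mathbb E\big(\psi(X)/r(Y)-1\big)^2\le\Delta_1.$$
Checking the cases $r\le2$ and $r>2$ gives $|\min(\psi,2)-\min(r,2)|\le2|\psi/r-1|$. Therefore $\mathbb E\operatorname{Var}(g(X)\mid Y)\le4\Delta_1$, and $\operatorname{Var}_pg\le4\Delta_1/\gamma$.

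Next, $\mathbb E_p\psi\ge1-\mathsf k/2$ and $(\psi-2)_+\le(\psi-1)^2/4$. Hence $\mathbb E_pg\ge1-3\mathsf k/4$. It follows that
$$\mathrm{TV}(p,q)=\mathbb E_p(1-\psi^2)_+\le2\,\mathbb E_p(1-g)_+\le\tfrac32\mathsf k+\sqrt{\operatorname{Var}_pg}.$$

(c) This argument is from [11]. For bounded $f$, let $f_t(y)=\mathbb E[f(X)\mid X+\sqrt tZ=y]$. The law $p_t$ has Poincaré constant at most $C_P+t$, so
$$\frac d{dt}\operatorname{Var}_{p_t}f_t=-\mathbb E_{p_t}\|\nabla f_t\|^2\le-\frac{\operatorname{Var}_{p_t}f_t}{C_P+t}.$$
Thus $\operatorname{Var}_{p_1}f_1\le\frac{C_P}{1+C_P}\operatorname{Var}_pf$. The claim follows from the law of total variance and density of bounded functions in $L^2(p)$. ∎

### A.4 Comparison of Gaussian means

**Lemma 3.** *Let $\ell\ge2$, $z\in\mathbb R^j$ with $\|z\|\le\ell$, and $G=\mathcal N(0,\ell^2I_j)$. For smooth $f\in L^2(G)$,*
$$|\mathbb E_{\mathcal N(z,I)}f-\mathbb E_Gf|^2\le C\,\mathbb E_G\|\nabla f\|^2\cdot\begin{cases}\ell^2,&j=1,\\ \ell^3,&j=3.\end{cases}$$

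*Proof.* For $\sigma\in[1,\ell]$, let $z_\sigma=z(\ell-\sigma)/(\ell-1)$. The density of $\mathcal N(z_\sigma,\sigma^2I)$ with respect to $G$ is at most
$$(\ell/\sigma)^j\exp\frac{\|z_\sigma\|^2}{2(\ell^2-\sigma^2)}\le e^2(\ell/\sigma)^j.$$
Since $\|\partial_\sigma z_\sigma\|\le2$, Cauchy–Schwarz gives
$$|\partial_\sigma\mathbb Ef(z_\sigma+\sigma Z)|\le C(\ell/\sigma)^{j/2}\big(\mathbb E_G\|\nabla f\|^2\big)^{1/2}.$$
The integral of $(\ell/\sigma)^{j/2}$ over $[1,\ell]$ is at most $2\ell$ for $j=1$ and $2\ell^{3/2}$ for $j=3$. ∎

### A.5 Encoding solutions with known moments

**Lemma 4.** *Fix $k\ge2$. From a system of quadratic equations over $\mathbb F_2$, one can compute in polynomial time a dimension $d$, at most $d$ checks on $\{\pm1\}^d$ involving at most six coordinates each, and rational numbers $(\mu_S)_{|S|\le k}$, such that:*

*(i) if some point passes every check, the system is solvable;*

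*(ii) if the system is solvable, there is a random $\xi$ that always passes every check and has $\mathbb E\prod_{i\in S}\xi_i=\mu_S$ for all $|S|\le k$.*

*Proof.* We combine secret sharing, as in [14], with Tseitin's parity constraints. Identify a bit $b$ with the sign $(-1)^b$.

Replace each variable by a sum of $2k+1$ new bits, called shares. Each equation becomes $z_1+\dots+z_N=0$, where every $z_i$ is a constant or a product of at most two shares. Pad with zeros so that $N>2k$.

For each equation, take an $N\times N$ grid with one new bit per edge. Give vertex $(i,i)$ the charge $z_i$, and give all other vertices charge zero. The check at a vertex requires its incident edge bits to sum to its charge. It involves at most six bits, and each grid has no more vertices than edges. Summing the checks of a grid recovers its equation, which proves (i).

For (ii), fix a solution and draw the shares uniformly subject to their sums. Each grid is connected and has total charge zero, so its checks are solvable. Draw its edge bits uniformly from their solutions, independently across grids given the shares. These solutions form a coset of the cycle space.

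Fix a set $S$ of at most $k$ bits. The orthogonal complement of the cycle space consists of the edge cuts. If the edges of $S$ in some grid do not form a cut, their sum is a uniform bit independent of the shares and the other grids. Then $\mu_S=0$.

Otherwise, in each grid, the sum of the edges of $S$ equals the total charge on either side of the cut. Suppose that this cut has $j$ edges. At most $j$ indices $i$ have a cut edge lying along row $i$ or column $i$. For any two other indices $i,i'$, row $i$ and column $i'$ connect $(i,i)$ to $(i',i')$ without crossing the cut. So one side contains at most $j$ diagonal vertices.

Using that side in each grid expresses the sum of the bits in $S$ as an explicit polynomial in at most $2k$ shares. Any $2k$ shares are independent and uniform, whichever solution was fixed. Enumerating their values computes $\mu_S$ without reference to a solution. ∎
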